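\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{The Exact Averaging Range of the Golden Ratio Primal-Dual Algorithm with Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soe, Tam and Vetrivel proved that their partially adaptive Golden Ratio primal-dual algorithm (P-GRPDA) converges for averaging parameters $\psi\in(1,1+\sqrt3)$, and they proposed a Bregman version as future work. We determine which values of $\psi$ this version admits when the average is taken in mirror coordinates. Let the primal and dual kernels range over the $1$-strongly convex functions on finite-dimensional Hilbert spaces whose gradients have Lipschitz constants at most $\kappa_u$ and $\kappa_v$. Then the stepsize parameters can be chosen to guarantee convergence on all convex problems with a saddle point if and only if
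\[
\frac1{\psi-1}+\frac1{1+\sqrt{\kappa_u}}+\frac1{1+\sqrt{\kappa_v}}>1 .
\]
When this inequality fails, we construct a single pair of kernels on $\R^4$ such that, for every choice of stepsize parameters, the iterates and their averages grow exponentially on some bilinear problem from some initial point. Consequently, the range valid for all kernels is exactly $(1,2]$, whereas Euclidean distances admit every $\psi>1$. The same method shows that, for variational inequalities and $\psi\ge2$, the fixed-step Bregman Golden Ratio algorithm converges for all small stepsizes and all kernels of condition number at most $\kappa$ if and only if $\psi<2+1/\sqrt\kappa$.
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the convex program
\begin{equation}\label{primal}
\min_{x\in\X}\ f(x)+g(Kx)+h(x).
\end{equation}
The spaces $\X,\Y$ are finite-dimensional real Hilbert spaces, $K:\X\to\Y$ is linear, $f$ and $g$ are proper, convex and lower semicontinuous (lsc), and $h$ is convex with a Lipschitz gradient. Primal-dual methods solve \eqref{primal} through the \emph{saddle point problem}
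\begin{equation}\label{saddle}
\min_{x\in\X}\max_{y\in\Y}\ f(x)+h(x)+\ip{Kx}{y}-g^*(y).
\end{equation}
The \emph{Golden Ratio primal-dual algorithm} (GRPDA) of Chang and Yang \cite{CY}, in the three-term form of Zhou et al.\ \cite{ZCY}, is
\begin{equation}\label{grpda}
\begin{cases}
z_n=\dfrac{\psi-1}{\psi}x_{n-1}+\dfrac1\psi z_{n-1},\\
x_n=\operatorname{prox}_{\tau f}\bigl(z_n-\tau K^*y_{n-1}-\tau\nabla h(x_{n-1})\bigr),\\
y_n=\operatorname{prox}_{\sigma g^*}(y_{n-1}+\sigma Kx_n).
\end{cases}
\end{equation}
As $\psi\to\infty$, the scheme approaches the Arrow--Hurwicz method, which need not converge. The admissible range of $\psi$ therefore measures how much averaging the method needs. We review what is known about this range, first for Euclidean distances and then for Bregman distances.

\medskip\noindent
\textbf{Case 1 (Euclidean distances):} The original analysis requires $\psi\le\phi=\frac{1+\sqrt5}2$, a restriction inherited from Malitsky's Golden Ratio algorithm (GRAAL) for variational inequalities \cite{Mal}. Chang and Yang \cite{CY2} relaxed it to $\psi<1+\sqrt3$ when $h=0$. Soe, Tam and Vetrivel \cite{STV} obtained the same range for P-GRPDA, which chooses the stepsizes in \eqref{grpda} without knowing $\|K\|$ or the Lipschitz constant of $\nabla h$. Further adaptive variants appear in \cite{SV}. For GRAAL itself, Alacaoglu et al.\ \cite{ABM} treated $\psi=2$, and the sharp range $1<\psi<3$ was recently found in \cite{STV2}. When $f=h=0$, the pair $(z_{n+1},y_n)$ in \eqref{grpda} follows the Chambolle--Pock method with extrapolation parameter $1/(\psi-1)$. That method is now known to converge for every positive extrapolation parameter if the stepsizes are small enough \cite{BUG,Upa}.

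\medskip\noindent
\textbf{Case 2 (Bregman distances):} Chambolle and Pock \cite{CP} analyzed their method with Bregman proximal steps and extrapolation parameter one. Tam and Uteda \cite{TU} introduced a Bregman GRAAL, which averages the mirror images of the iterates, and studied it for $\psi\le\phi$. The conclusion of \cite{STV} proposes a Bregman extension of P-GRPDA. We know of no earlier result that identifies the admissible range of $\psi$ for a Bregman Golden Ratio method.

\subsection{Motivations and Contributions}

The extension from $\phi$ to $1+\sqrt3$ in \cite{STV} relies on identities for squared norms. It is natural to ask whether it survives a change of geometry, and whether $1+\sqrt3$ is a real boundary. Both questions are answered by the sign of
\begin{equation}\label{Delta}
\Delta:=\frac1{\psi-1}+\frac1{1+\sqrt{\kappa_u}}+\frac1{1+\sqrt{\kappa_v}}-1,
\end{equation}
where $\kappa_u,\kappa_v\in[1,\infty)$ bound the condition numbers of the two kernels. All our kernels are differentiable on the whole space and $1$-strongly convex. Our contributions are as follows.
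\begin{itemize}
\item In Section \ref{sec3}, we prove that Bregman P-GRPDA converges whenever $\Delta>0$, under explicit bounds on its stepsize parameters. For $\psi\le2$, the kernels need not have Lipschitz gradients, and the bounds admit every parameter choice that \cite{STV} allows for such $\psi$. For Euclidean distances, $\Delta>0$ holds for every $\psi>1$.
\item In Section \ref{sec4}, we obtain an ergodic $\mathcal O(1/N)$ rate under the same conditions.
\item Section \ref{sec5} contains the main result, a matching counterexample for $\Delta\le0$. No choice of stepsize parameters prevents exponential divergence. In particular, the range $(1,1+\sqrt3)$ does not carry over to Bregman distances: $\psi=5/2$ already fails for $\kappa_u=\kappa_v=25$.
\item In Section \ref{sec6}, we show that the corresponding threshold for the fixed-step Bregman GRAAL on monotone Lipschitz variational inequalities is $2+1/\sqrt\kappa$. The threshold $3$ of \cite{STV2} is the case $\kappa=1$.
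\end{itemize}

The counterexample also explains the formula. On an orbit that turns through a small angle $\omega$ per iteration, averaging supplies a phase lead of about $\omega/(\psi-1)$. The gradient of a kernel with condition number $\kappa$ can rotate every point of that orbit through the angle $\bigl(\frac12-\frac1{1+\sqrt\kappa}\bigr)\omega$. The two kernels can cancel the lead when $\Delta\le0$.

Several tools are borrowed. Orbits supported on roots of unity were used by Goujaud et al.\ \cite{GTD} against the heavy-ball method, and we build the kernels by smooth convex interpolation \cite{THG,AM}. The role of the asymmetry of Bregman distances in alternating mirror descent was studied by Wibisono et al.\ \cite{WTP}. Our Lyapunov function weights subgradient inequalities between consecutive iterates, as in \cite{BUG,Upa} and in the multiplier method of \cite{LRP}.

\section{Preliminaries and Assumptions}\label{sec2}

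A \emph{kernel} on $\X$ is a differentiable $1$-strongly convex function $u:\X\to\R$. Its gradient is a continuous bijection, and its \emph{Bregman distance} satisfies
\[
D_u(x',x):=u(x')-u(x)-\ip{\nabla u(x)}{x'-x}\ge\tfrac12\|x'-x\|^2 .
\]
We use the three-point identity in the form
\begin{equation}\label{three}
D_u(0,x')-D_u(0,x)+D_u(x',x)=\ip{\nabla u(x')-\nabla u(x)}{x'} .
\end{equation}
For $\kappa\in[1,\infty)$, let $\cK_\kappa$ be the class of kernels with $\kappa$-Lipschitz gradient. The class $\cK_1$ generates only the Euclidean distance. We write
\[
\theta=\frac1{\psi-1},\qquad k_u=\sqrt{\kappa_u},\qquad k_v=\sqrt{\kappa_v},
\]
so that $(1+\theta)/\psi=\theta$.

\begin{assumption}\label{ass1}
The functions $f,g$ are proper, convex and lsc, and $h$ is convex with $L$-Lipschitz gradient. Problem \eqref{saddle} has a saddle point, that is, a pair $(\bar x,\bar y)$ with $-K^*\bar y-\nabla h(\bar x)\in\partial f(\bar x)$ and $K\bar x\in\partial g^*(\bar y)$.
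\end{assumption}

The first lemma is the source of the square roots in \eqref{Delta}.

\begin{lemma}\label{lem:asym}
Let $u\in\cK_\kappa$ and $k=\sqrt\kappa$. For all $x,x'$,
\[
\frac1{2k}\|\nabla u(x')-\nabla u(x)\|^2+\frac k2\|x'-x\|^2\le(1+k)D_u(x',x).
\]
\end{lemma}
\begin{proof}
Put $\xi=x'-x$ and $p=\nabla u(x')-\nabla u(x)$. If $\kappa=1$, then $p=\xi$ and equality holds. Otherwise $u-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, so $D_u(x',x)\ge\frac12\|\xi\|^2+\frac1{2(\kappa-1)}\|p-\xi\|^2$. Since $2\ip p\xi\le\frac1k\|p\|^2+k\|\xi\|^2$, we get
\[
2(k^2-1)D_u(x',x)\ge k^2\|\xi\|^2-2\ip p\xi+\|p\|^2\ge(k-1)\Bigl(k\|\xi\|^2+\frac1k\|p\|^2\Bigr).\qedhere
\]
\end{proof}

The second lemma is a special case of the interpolation theorems in \cite{THG,AM}. We include its short proof.

\begin{lemma}\label{lem:interp}
Let $\kappa>1$, let $S\subset\X$ be nonempty, and let $p:S\to\X$. Suppose that for all $x,x'\in S$, with $\xi=x'-x$ and $\pi=p(x')-p(x)$,
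\begin{equation}\label{interp}
\ip{\pi-\xi}{\kappa\xi-\pi}\ge(\kappa-1)\bigl|\ip{p(x')}{x}-\ip{p(x)}{x'}\bigr| .
\end{equation}
Then some $u\in\cK_\kappa$ satisfies $\nabla u=p$ on $S$.
\end{lemma}
\begin{proof}
Set $q(x)=p(x)-x$ and $a(x)=\frac12\ip{q(x)}x$. By \eqref{interp},
\begin{align*}
a(x')-a(x)-\ip{q(x)}{\xi}
&=\tfrac12\ip{\pi-\xi}{\xi}+\tfrac12\bigl(\ip{p(x')}x-\ip{p(x)}{x'}\bigr)\\
&\ge\frac{\|q(x')-q(x)\|^2}{2(\kappa-1)} .
\end{align*}
Hence the supremum
\[
W(r)=\sup_{x'\in S}\Bigl\{\ip r{x'}-a(x')+\frac{\|r-q(x')\|^2}{2(\kappa-1)}\Bigr\}
\]
is attained at $x'=x$ when $r=q(x)$, and it follows that $x\in\partial W(q(x))$. The function $W$ is proper, lsc and $\frac1{\kappa-1}$-strongly convex. Therefore $W^*$ is $(\kappa-1)$-smooth and $\nabla W^*=q$ on $S$. Take $u=\frac12\|\cdot\|^2+W^*$.
\end{proof}

\section{Bregman GRPDA with partially adaptive stepsize}\label{sec3}

Algorithm \ref{alg} combines the stepsize rule of \cite{STV} with the mirror average of \cite{TU}. A quotient with zero denominator is read as $+\infty$. For Euclidean kernels, the iteration is P-GRPDA.

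\begin{algorithm}[ht]
\caption{Bregman P-GRPDA for \eqref{saddle}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose kernels $u$ on $\X$ and $v$ on $\Y$, points $x_0=z_0\in\X$ and $y_0\in\Y$, and parameters $\psi>1$ and $\mu,\mu',\beta,\tau_0>0$. Set $n=1$.
\State \textbf{Step 1:} \emph{Compute} $z_n$ and $x_n$ from
\begin{align*}
\nabla u(z_n)&=\frac{\psi-1}\psi\nabla u(x_{n-1})+\frac1\psi\nabla u(z_{n-1}),\\
x_n&=\argmin_x\Bigl\{f(x)+\ip{K^*y_{n-1}+\nabla h(x_{n-1})}x+\frac{D_u(x,z_n)}{\tau_{n-1}}\Bigr\}.
\end{align*}
\State \textbf{Step 2:} \emph{Update}
\[
\tau_n=\min\Bigl\{\tau_{n-1},\ \frac{\mu\|x_n-x_{n-1}\|}{\sqrt\beta\|Kx_n-Kx_{n-1}\|},\ \frac{\mu'\|x_n-x_{n-1}\|}{\|\nabla h(x_n)-\nabla h(x_{n-1})\|}\Bigr\},\qquad\sigma_n=\beta\tau_n .
\]
\State \textbf{Step 3:} \emph{Compute}
\[
y_n=\argmin_y\Bigl\{g^*(y)-\ip{Kx_n}y+\frac{D_v(y,y_{n-1})}{\sigma_n}\Bigr\},\qquad
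w_n=Kx_n-\frac{\nabla v(y_n)-\nabla v(y_{n-1})}{\sigma_n}.
\]
\State \textbf{Step 4:} Increase $n$ by one and go to \textbf{Step 1}.
\end{algorithmic}
\end{algorithm}

As observed in \cite{STV}, the sequence $(\tau_n)$ is nonincreasing and bounded below by $\min\{\tau_0,\mu/(\sqrt\beta\|K\|),\mu'/L\}$. We denote its limit by $\tau>0$.

\begin{assumption}\label{ass2}
One of the following holds.
\begin{itemize}
\item[\rm(A)] $1<\psi\le2$, the kernels are arbitrary, $\mu^2+3\mu'<2$, and $\mu^2<(3-\psi)(\psi-2\mu')$.
\item[\rm(B)] $\psi>2$, $u\in\cK_{\kappa_u}$, $v\in\cK_{\kappa_v}$, and $2\mu+4\mu'<\Delta$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (A) contains both parameter regions of \cite{STV} when $\psi\le2$. The first region is $2\mu'<\mu<\psi/2$ with $\psi\le\phi$. There $\mu<0.81$, so $\mu^2+3\mu'<2$ and $\mu^2<\psi/2<(3-\psi)(\psi-2\mu')$. The second region is $3\mu'<\mu<\frac{\psi(2+2\psi-\psi^2)}{2(\psi+1)}$. This bound is less than $7/8$, since $2-5t+4t^2+4t^3>0$ for $t=\psi-1\ge0$. Thus $\mu^2+4\mu'<2$, which implies (A) because $(3-\psi)(\psi-2\mu')\ge2-4\mu'$.
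\end{remark}

\subsection{Convergence analysis}

We begin with three normalizations. First, we take $\beta=1$. This amounts to replacing $y$, $K$, $g^*$ and $v$ by $y/\sqrt\beta$, $\sqrt\beta K$, $g^*(\sqrt\beta\,\cdot)$ and $v(\sqrt\beta\,\cdot)/\beta$, which preserves the class of $v$ and multiplies $w_n$ by $\sqrt\beta$.

Second, we fix a saddle point $(\bar x,\bar y)$ and translate it to the origin. The iteration keeps its form, with $f,h,g^*$ replaced by
\begin{align*}
F(x)&=f(\bar x+x)-f(\bar x)+\ip{K^*\bar y+\nabla h(\bar x)}x,\\
H(x)&=h(\bar x+x)-h(\bar x)-\ip{\nabla h(\bar x)}x,\\
G(y)&=g^*(\bar y+y)-g^*(\bar y)-\ip{K\bar x}y .
\end{align*}
These functions are convex and nonnegative, and they vanish at $0$.

Third, write $\xi_n=x_{n+1}-x_n$ and $\eta_n=y_n-y_{n-1}$. The inequalities in Assumption \ref{ass2} are strict and $\tau_n/\tau_{n+1}\to1$. After enlarging $\mu$ and $\mu'$ slightly in the estimates, we may therefore assume that, for some $n_0\ge3$ and all $n\ge n_0$,
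\begin{equation}\label{secant}
\tau_n\|K\xi_j\|\le\mu\|\xi_j\|,\qquad\tau_n\|\nabla H(x_{j+1})-\nabla H(x_j)\|\le\mu'\|\xi_j\|,\qquad j\in\{n-1,n\}.
\end{equation}

The optimality conditions give $s_n\in\partial F(x_n)$ and $t_n\in\partial G(y_n)$ such that
\begin{align}
d_n&:=\nabla u(x_n)-\nabla u(z_n)=-\tau_{n-1}e_n,\qquad e_n:=s_n+K^*y_{n-1}+\nabla H(x_{n-1}),\label{optx}\\
r_n&:=\nabla v(y_n)-\nabla v(y_{n-1})=\tau_n(Kx_n-t_n).\label{opty}
\end{align}
The averaging step reads
\begin{equation}\label{rec}
\nabla u(x_{n+1})-\nabla u(x_n)=d_{n+1}-d_n/\psi .
\end{equation}
We use the abbreviations
\begin{gather*}
X_n=D_u(0,x_n),\quad Y_n=D_v(0,y_n),\quad A_n=D_u(x_{n+1},x_n),\quad B_n=D_v(y_n,y_{n-1}),\\
E_n=H(x_{n+1})-H(x_n)-\ip{\nabla H(x_n)}{\xi_n},\quad\cF_n=F(x_n)+H(x_n),\quad\chi_n=\ip{Kx_n}{y_{n-1}},\\
m_n=\ip{s_n+\nabla H(x_{n-1})}{x_n}+E_{n-1},\quad m_n'=\ip{t_n}{y_n}.
\end{gather*}
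Convexity and \eqref{secant} give
\begin{equation}\label{signs}
m_n\ge\ip{s_n}{x_n}+H(x_n)\ge\cF_n\ge0,\qquad m_n'\ge G(y_n)\ge0,\qquad0\le\tau_nE_n\le\mu'\|\xi_n\|^2,
\end{equation}
the last bound for $n\ge n_0$.

Next we choose the weights. In case (A), let $\alpha=\delta=0$. In case (B), let
\[
\alpha=\frac\lambda{1+k_u},\qquad\delta=\frac\lambda{1+k_v},\qquad
\lambda=(1-\theta)\Bigl(\frac1{1+k_u}+\frac1{1+k_v}\Bigr)^{-1},
\]
so that $\alpha+\delta=1-\theta$ and $1-\lambda\ge\Delta>0$. In both cases, put $\theta_1=\min\{\theta,1\}$, $\nu=\theta-\theta_1$ and $c=\theta+\alpha$. Then
\[
c=1+\nu-\delta,\qquad1-\alpha=\theta_1+\delta .
\]
Finally, define
\begin{align*}
W_n&=\theta m_n-c\cF_n+(1-\alpha)\chi_n+(c-1)G(y_{n-1})-\theta_1E_{n-1},\\
U_n&=(1+\theta)X_n+Y_{n-1}+\tau_{n-1}W_n,\\
R_n&=X_{n+1}+Y_n+m_{n+1}+m_n',\qquad S_n=\max_{1\le j\le n}R_j .
\end{align*}

\begin{lemma}\label{lem:energy}
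Under Assumptions \ref{ass1} and \ref{ass2}, there is $C_0>0$ such that, with $\cE_n=C_0(\tau_{n-1}-\tau_n)S_n$, for all $n\ge n_0$,
\begin{multline}\label{energy}
U_{n+1}+\tau_n(m_{n+1}+m_n')+(1+\theta)A_n+B_n+\nu\|\eta_n\|^2+c\tau_n\ip{K\xi_n}{\eta_n}\\
\le U_n+\cE_n+c\mu'\|\xi_{n-1}\|\|\xi_n\|+\alpha\|d_n\|\|\xi_n\|\\
+\delta\bigl(\mu'\|\xi_n\|^2+\mu\|\xi_{n-1}\|\|\eta_n\|+\|r_{n-1}\|\|\eta_n\|\bigr),
\end{multline}
and
\begin{multline}\label{lower}
U_{n+1}+\tau_n(m_{n+1}+m_n')\ge(1+\theta)X_{n+1}+Y_n+\theta_1\tau_n(m_{n+1}+m_n')-\mu'\|\xi_n\|^2\\
+(1-\alpha)\bigl(Y_n-Y_{n-1}+B_n+\tau_n\ip{K\xi_n}{y_n}\bigr).
\end{multline}
\end{lemma}
\begin{proof}
By \eqref{three}, \eqref{optx} and \eqref{rec},
\[
(1+\theta)(X_{n+1}-X_n+A_n)=-(1+\theta)\tau_n\ip{e_{n+1}}{x_{n+1}}+\theta\tau_{n-1}\ip{e_n}{x_{n+1}} .
\]
Using $\theta=c-\alpha$ and $\tau_n\|e_n\|\le\|d_n\|$, we obtain
\begin{equation}\label{P}
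(1+\theta)(X_{n+1}-X_n+A_n)\le\tau_n\Pi_n+\alpha\|d_n\|\|\xi_n\|+\theta(\tau_{n-1}-\tau_n)\ip{e_n}{x_{n+1}},
\end{equation}
where
\[
\Pi_n=-(1+\theta)\ip{e_{n+1}}{x_{n+1}}+\theta\ip{e_n}{x_n}+c\ip{e_n}{\xi_n}.
\]
Here $\ip{e_n}{x_n}=m_n-E_{n-1}+\chi_n$. The subgradient inequality for $F$ and \eqref{secant} give
\[
\ip{e_n}{\xi_n}\le\cF_{n+1}-\cF_n-E_n+\ip{K\xi_n}{y_{n-1}}+\frac{\mu'}{\tau_n}\|\xi_{n-1}\|\|\xi_n\| .
\]

For the dual variable, let $\Gamma_n=\ip{Kx_n}{\eta_n}+G(y_{n-1})-G(y_n)$. We have
\begin{align}
Y_n-Y_{n-1}+B_n&=\tau_n\bigl(\ip{Kx_n}{y_n}-m_n'\bigr),\label{D1}\\
\|\eta_n\|^2&\le\tau_n\Gamma_n,\label{D2}\\
0&\le-\tau_n\Gamma_n+\bigl(\mu\|\xi_{n-1}\|+\|r_{n-1}\|\bigr)\|\eta_n\| .\label{D3}
\end{align}
Indeed, \eqref{D1} follows from \eqref{three} and \eqref{opty}. Inequality \eqref{D2} follows from $\|\eta_n\|^2\le\ip{r_n}{\eta_n}$ and $t_n\in\partial G(y_n)$. Inequality \eqref{D3} follows from $G(y_n)-G(y_{n-1})\ge\ip{t_{n-1}}{\eta_n}$ and $t_{n-1}=Kx_n-K\xi_{n-1}-r_{n-1}/\tau_{n-1}$.

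Add \eqref{P}, \eqref{D1}, $\nu$ times \eqref{D2} and $\delta$ times \eqref{D3}. Apart from the factor $\tau_n$, the bilinear terms on the right are
\[
-(1+\theta)(\chi_{n+1}-\chi_n)+c\ip{K\xi_n}{y_{n-1}}+c\ip{Kx_n}{\eta_n}
=(1-\alpha)(\chi_n-\chi_{n+1})-c\ip{K\xi_n}{\eta_n}.
\]
The terms involving $E$ are
\[
(1-\alpha)E_n-\theta E_{n-1}\le\theta_1(E_n-E_{n-1})+\delta E_n .
\]
Together with the terms involving $m$, $\cF$ and $G$, these make up $W_n-W_{n+1}-m_{n+1}-m_n'$ and the remainders shown in \eqref{energy}. This proves \eqref{energy} with
\[
(\tau_{n-1}-\tau_n)\bigl(\theta\ip{e_n}{x_{n+1}}-W_n\bigr)
\]
in place of $\cE_n$. The second factor is at most $C_0S_n$ for a constant $C_0$. To see this, use \eqref{signs}, the bounds $\|x_j\|^2\le2X_j$, $\|y_j\|^2\le2Y_j$, $\|\nabla H(x)\|\le L\|x\|$ and $E_j\le\frac L2\|\xi_j\|^2$, and
\[
\ip{s_n}{x_{n+1}}\le\ip{s_n}{x_n}+F(x_{n+1})\le m_n+m_{n+1}.
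\]

For \eqref{lower}, observe that \eqref{signs} gives $(1+\theta)m_{n+1}-c\cF_{n+1}\ge\theta_1m_{n+1}$ and $m_n'+(c-1)G(y_n)\ge\theta_1m_n'$. Moreover, \eqref{D1} gives $\tau_n\chi_{n+1}\ge Y_n-Y_{n-1}+B_n+\tau_n\ip{K\xi_n}{y_n}$. Substitute these bounds into the definition of $U_{n+1}$.
\end{proof}

The stepsize rule does not control $\tau_n\|K\|$, so the bilinear term in $U_n$ may be large and negative. Inequality \eqref{coercive} below takes the place of nonnegativity of the Lyapunov function.

\begin{lemma}\label{lem:lyap}
Under Assumptions \ref{ass1} and \ref{ass2}, there are $\varepsilon,C>0$ and sequences $(V_n)$, $(Z_n)$ with
\[
0\le V_n-U_n\le C\bigl(\|\xi_{n-1}\|^2+\|d_n\|^2+\|r_{n-1}\|^2\bigr),\qquad\varepsilon Y_n\le Z_n\le2Y_n,
\]
such that, for all $n\ge n_0$,
\begin{align}
V_{n+1}+\varepsilon\bigl(\|\xi_n\|^2+\|\eta_n\|^2+m_{n+1}+m_n'\bigr)&\le V_n+\cE_n,\label{descent}\\
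\varepsilon\bigl(X_{n+1}+m_{n+1}+m_n'\bigr)+Z_n-\tfrac23Z_{n-1}&\le V_n+\cE_n .\label{coercive}
\end{align}
\end{lemma}
\begin{proof}
\emph{Case} (A). Here $c=\theta\ge1$ and $\nu=\theta-1$. Set $V_n=U_n+\frac{\theta\mu'}2\|\xi_{n-1}\|^2$. By \eqref{energy} and Young's inequality,
\begin{multline}\label{caseA}
U_{n+1}+\tau_n(m_{n+1}+m_n')+\frac{1+\theta-\theta\mu'}2\|\xi_n\|^2+\frac{2\theta-1}2\|\eta_n\|^2\\
+\theta\tau_n\ip{K\xi_n}{\eta_n}\le V_n+\cE_n .
\end{multline}
The condition $\mu^2<(3-\psi)(\psi-2\mu')$ is the same as $\theta^2\mu^2<(2\theta-1)(1+\theta-2\theta\mu')$. With \eqref{secant}, this gives \eqref{descent}.

Now insert \eqref{lower} into \eqref{caseA}. Since $2+\theta\le\frac32(1+\theta)$,
\begin{multline*}
V_n+\cE_n\ge(1+\theta)X_{n+1}+\tau_n(m_{n+1}+m_n')+2Y_n-Y_{n-1}+\theta\|\eta_n\|^2\\
+\frac{(1+\theta)(2-3\mu')}4\|\xi_n\|^2-\mu\|\xi_n\|\|y_n+\theta\eta_n\| .
\end{multline*}
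Put $q=\mu^2/(2-3\mu')<1$. The second line is at least
\[
-\frac q{1+\theta}\|y_n+\theta\eta_n\|^2=-q\Bigl(\|y_n\|^2-\frac1\psi\|y_{n-1}\|^2+\theta\|\eta_n\|^2\Bigr).
\]
Let $Z_n=2Y_n-q\|y_n\|^2\ge2(1-q)Y_n$. Because $1/\psi\ge1/2$, the terms involving the dual iterates sum to at least $Z_n-\frac12Z_{n-1}$. This proves \eqref{coercive}.

\emph{Case} (B). Here $\nu=0$ and $c+\delta=1$. From \eqref{rec} and convexity of the squared norm,
\[
\frac{\|d_n\|^2}{1+\theta}\le\|d_n\|^2-\|d_{n+1}\|^2+(1+\theta)\|\nabla u(x_{n+1})-\nabla u(x_n)\|^2 .
\]
Young's inequality and Lemma \ref{lem:asym} then yield
\begin{align}
\|d_n\|\|\xi_n\|&\le\frac{\|d_n\|^2}{2k_u(1+\theta)}+\frac{k_u(1+\theta)}2\|\xi_n\|^2\notag\\
&\le\frac{\|d_n\|^2-\|d_{n+1}\|^2}{2k_u}+(1+k_u)(1+\theta)A_n .\label{dxi}
\end{align}
In the same way,
\[
\|r_{n-1}\|\|\eta_n\|\le\frac{\|r_{n-1}\|^2-\|r_n\|^2}{2k_v}+(1+k_v)B_n .
\]
Set
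\[
V_n=U_n+\frac\alpha{2k_u}\|d_n\|^2+\frac\delta{2k_v}\|r_{n-1}\|^2+\frac{c\mu'+\delta\mu}2\|\xi_{n-1}\|^2 .
\]
Substituting the two estimates into \eqref{energy} leaves $(1-\lambda)\bigl((1+\theta)A_n+B_n\bigr)$ on the left, which is at least $\frac\Delta2(\|\xi_n\|^2+\|\eta_n\|^2)$. Apply \eqref{secant} and $ab\le\frac12(a^2+b^2)$ to the remaining products. The result is
\[
V_{n+1}+\tau_n(m_{n+1}+m_n')+\frac{\Delta-\mu-2\mu'}2\bigl(\|\xi_n\|^2+\|\eta_n\|^2\bigr)\le V_n+\cE_n,
\]
which proves \eqref{descent}. Next use $V_{n+1}\ge U_{n+1}$, inequality \eqref{lower}, and $\tau_n|\ip{K\xi_n}{y_n}|\le\frac\mu2\|\xi_n\|^2+\mu Y_n$. As $2\mu+4\mu'<\Delta$, we obtain
\[
V_n+\cE_n\ge(1+\theta)X_{n+1}+\theta\tau_n(m_{n+1}+m_n')+(2-\alpha-\mu)Y_n-(1-\alpha)Y_{n-1}.
\]
Since $\Delta\le\theta<1$, we have $\mu<1/2$. Hence \eqref{coercive} holds with $Z_n=(2-\alpha-\mu)Y_n$.
\end{proof}

\begin{theorem}\label{thm:conv}
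Under Assumptions \ref{ass1} and \ref{ass2}, for any $\beta,\tau_0>0$ and any initial point, the sequence $(x_n,y_n)$ generated by Algorithm \ref{alg} converges to a saddle point of \eqref{saddle}.
\end{theorem}
\begin{proof}
Choose $n_1\ge n_0$ with $3C_0(\tau_{n_1-1}-\tau)\le\varepsilon/2$. By \eqref{descent}, for $n\ge n_1$,
\[
V_n+\cE_n\le M_n:=|V_{n_1}|+C_0(\tau_{n_1-1}-\tau)S_n .
\]
The sequence $(M_n)$ is nondecreasing, and \eqref{coercive} gives $Z_n\le\frac23Z_{n-1}+M_n$. Thus $Z_n\le Z_{n_1-1}+3M_n$ by induction. Using \eqref{coercive} again,
\[
\varepsilon R_n\le M_n+\tfrac23Z_{n-1}\le Z_{n_1-1}+3|V_{n_1}|+\tfrac\varepsilon2S_n .
\]
Taking maxima shows that $(S_n)$ is bounded. Therefore the iterates are bounded, $\sum_n\cE_n<\infty$, and $(V_n)$ is bounded below by \eqref{coercive}. It follows from \eqref{descent} that $(V_n)$ converges and
\begin{equation}\label{summable}
\sum_n\bigl(\|\xi_n\|^2+\|\eta_n\|^2+m_n+m_n'\bigr)<\infty .
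\end{equation}

The gradients of the kernels are uniformly continuous on bounded sets. Hence $r_n\to0$, and \eqref{rec} gives $d_n\to0$. Subdifferentials have closed graphs, so \eqref{optx} and \eqref{opty} show that every cluster point of $(x_n,y_n)$ is a saddle point. Moreover, $\ip{Kx_n}{y_n}=m_n'+\ip{r_n}{y_n}/\tau_n\to0$. Consequently $\chi_n$, $W_n$ and $V_n-U_n$ tend to zero.

In the coordinates before translation, we have shown that $(1+\theta)D_u(\bar x,x_n)+D_v(\bar y,y_{n-1})$ converges for every saddle point $(\bar x,\bar y)$. If this saddle point is a cluster point, then the limit is zero. Strong convexity of the kernels completes the proof.
\end{proof}

\section{Convergence rate}\label{sec4}

We measure progress by the function value residual and the constraint violation, as in \cite{STV}. Let $\Phi(x,w)=f(x)+h(x)+g(w)$, and let $\tilde x_N$ and $\tilde w_N$ be the arithmetic means of $x_1,\dots,x_N$ and $w_1,\dots,w_N$.

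\begin{theorem}\label{thm:rate}
Under Assumptions \ref{ass1} and \ref{ass2}, let $(\bar x,\bar y)$ be a saddle point. There is a constant $C_1$, depending on the run but not on $N$, such that
\[
|\Phi(\tilde x_N,\tilde w_N)-\Phi(\bar x,K\bar x)|\le\frac{C_1}N,\qquad\|K\tilde x_N-\tilde w_N\|\le\frac{C_1}N\qquad(N\ge1).
\]
\end{theorem}
\begin{proof}
We keep $\beta=1$ and undo the translation. Since $(\nabla v(y_n))$ is bounded and $(1/\tau_n)$ is monotone and bounded, summation by parts shows that
\[
N(K\tilde x_N-\tilde w_N)=\sum_{n=1}^N\frac{\nabla v(y_n)-\nabla v(y_{n-1})}{\tau_n}
\]
is bounded. The function $\mathbb J(x,w)=\Phi(x,w)+\ip{\bar y}{Kx-w}-\Phi(\bar x,K\bar x)$ is convex and nonnegative. Since $y_n\in\partial g(w_n)$ and $t_n=w_n-K\bar x$,
\[
\mathbb J(x_n,w_n)=\cF_n+g(w_n)-g(K\bar x)-\ip{\bar y}{t_n}\le m_n+m_n' .
\]
By \eqref{summable} and Jensen's inequality, $0\le\mathbb J(\tilde x_N,\tilde w_N)=\mathcal O(1/N)$. Subtracting $\ip{\bar y}{K\tilde x_N-\tilde w_N}$ gives the first estimate.
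\end{proof}

\section{Divergence outside the convergence region}\label{sec5}

We identify $\R^4$ with $\C^2$, equipped with the real part of the Hermitian product. For $j\ge1$, let $\mathbf e_j$ be the unit vector in the direction $(1,j)$. The next lemma produces a kernel whose gradient acts as a scaled rotation on a finite set of rays in each complex line $\C\mathbf e_j$. Using infinitely many lines allows one kernel to produce divergence at arbitrarily small stepsizes.

\begin{lemma}\label{lem:star}
Let $\kappa\ge1$, $k=\sqrt\kappa$ and $\rho=\frac{k-1}{k+1}$. There are integers $\bar M_j\ge3$ with the following property. Let $(M_j)$ be a nondecreasing sequence of integers with $M_j\ge\bar M_j$, and put $\omega_j=2\pi/M_j$. For any $\vartheta_j\in[0,\rho\omega_j/2]$ and $a_j\in\C\setminus\{0\}$, there is $u\in\cK_\kappa$ such that, for every $j$,
\[
\nabla u(x)=ke^{i\vartheta_j}x\quad\text{for all }x\in\Sigma_j:=\{ta_je^{im\omega_j}\mathbf e_j:t>0,\ m\in\mathbb Z\}.
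\]
\end{lemma}
\begin{proof}
If $\kappa=1$, take $u=\frac12\|\cdot\|^2$. For $\kappa>1$, we verify \eqref{interp} on $S=\bigcup_j\Sigma_j$.

\emph{Two points in the same set.} Drop the index $j$, and write $x=w\mathbf e$ and $x'=w'\mathbf e$. Then \eqref{interp} becomes
\begin{equation}\label{same}
\bigl((k^2+1)\cos\vartheta-2k\bigr)|w'-w|^2\ge2(k^2-1)\sin\vartheta\,|\operatorname{Im}(w'\bar w)| .
\end{equation}
The angle $\varphi\in[0,\pi]$ between $w$ and $w'$ is a multiple of $\omega$. Hence
\[
|w'-w|^2\ge2|w||w'|(1-\cos\varphi)\ge2\tan(\omega/2)\,|\operatorname{Im}(w'\bar w)| .
\]
It is therefore enough to prove $\bigl((k^2+1)\cos\vartheta-2k\bigr)\tan(\omega/2)\ge(k^2-1)\sin\vartheta$. With $s=\tan(\vartheta/2)$, this inequality is equivalent to
\[
(\rho^2-s^2)\tan(\omega/2)\ge2\rho s .
\]
Put $T=\tan(\omega/4)$. Convexity of the tangent gives $s\le\tan(\rho\omega/4)\le\rho T$. Thus
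\[
(\rho^2-s^2)\tan(\omega/2)\ge\rho^2(1-T^2)\tan(\omega/2)=2\rho^2T\ge2\rho s,
\]
and \eqref{same} follows.

\emph{Two points in different sets.} Let $x\in\Sigma_j$ and $x'\in\Sigma_l$ with $l>j$. By homogeneity, we may assume $\|x\|+\|x'\|=1$. The closure of $\bigcup_{l>j}\C\mathbf e_l$ meets $\C\mathbf e_j$ only at $0$. By compactness, $\|x'-x\|\ge\epsilon_j$ for some $\epsilon_j>0$ depending only on $j$.

For the map $p(x)=kx$, the left side of \eqref{interp} is at least $k(k-1)^2\epsilon_j^2$ and the right side is zero. The prescribed gradients at $x$ and $x'$ differ from $kx$ and $kx'$ by at most $k\omega_j$. This changes the difference of the two sides by at most $C_\kappa\omega_j$, where $C_\kappa$ depends only on $\kappa$. Choose $\bar M_j\ge3$ so that $2\pi C_\kappa/\bar M_j\le k(k-1)^2\epsilon_j^2$. Lemma \ref{lem:interp} now applies.
\end{proof}

\begin{theorem}\label{thm:div}
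Let $\psi>1$ and $\kappa_u,\kappa_v\in[1,\infty)$ satisfy $\Delta\le0$. There are kernels $u\in\cK_{\kappa_u}$ and $v\in\cK_{\kappa_v}$ on $\R^4$ with the following property. For all $\mu,\mu',\beta,\tau_0>0$, there are $\ell>0$, $\varrho>1$, $C>0$ and an initial point such that Algorithm \ref{alg}, applied to
\[
f=h=0,\qquad g^*=0,\qquad K=\ell I,
\]
has $\tau_n=\tau_0$ for all $n$, and
\[
\|x_n\|=\varrho^n,\qquad\|K\tilde x_N-\tilde w_N\|\ge C\varrho^N/N\qquad(n,N\ge1).
\]
\end{theorem}
\begin{proof}
Put $b=1/\psi$, $\rho_u=\frac{k_u-1}{k_u+1}$ and $\rho_v=\frac{k_v-1}{k_v+1}$. The hypothesis $\Delta\le0$ says that
\begin{equation}\label{budget}
0<\theta\le(\rho_u+\rho_v)/2 .
\end{equation}
Consider $\Lambda(\zeta)=(b-\zeta)/(\zeta-1)^2$. For $0<\omega<\pi$,
\[
\Lambda(e^{i\omega})=\frac{1-be^{-i\omega}}{4\sin^2(\omega/2)} .
\]
Its modulus exceeds $(1-b)/\omega^2$, and its argument satisfies
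\begin{equation}\label{lead}
0<\arg(1-be^{-i\omega})=\arctan\frac{b\sin\omega}{1-b\cos\omega}<\frac{b\omega}{1-b}=\theta\omega .
\end{equation}
Choose an increasing sequence $(M_j)$ that is admissible in Lemma \ref{lem:star} for both $\kappa_u$ and $\kappa_v$. By continuity, there are $\varrho_j>1$ such that $\zeta_j=\varrho_je^{i\omega_j}$ satisfies
\[
0<\arg\Lambda(\zeta_j)<\theta\omega_j,\qquad|\Lambda(\zeta_j)|>(1-b)/\omega_j^2 .
\]
By \eqref{budget}, we can write $\arg\Lambda(\zeta_j)=\vartheta_j+\vartheta_j'$ with $0\le\vartheta_j\le\rho_u\omega_j/2$ and $0\le\vartheta_j'\le\rho_v\omega_j/2$. Set
\[
P_j=k_ue^{i\vartheta_j},\qquad Q_j=k_ve^{i\vartheta_j'},\qquad\gamma_j=\frac{k_uk_v}{|\Lambda(\zeta_j)|},\qquad a_j=\frac1{Q_j(1-\zeta_j^{-1})} .
\]
Then $\gamma_j\to0$ and
\begin{equation}\label{char}
P_jQ_j=\gamma_j\Lambda(\zeta_j).
\end{equation}
Lemma \ref{lem:star} gives $u\in\cK_{\kappa_u}$ and $v\in\cK_{\kappa_v}$ such that, for all $j\ge1$, $n\in\mathbb Z$ and $t>0$,
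\[
\nabla u(\zeta_j^n\mathbf e_j)=P_j\zeta_j^n\mathbf e_j,\qquad\nabla v(ta_j\zeta_j^n\mathbf e_j)=Q_jta_j\zeta_j^n\mathbf e_j .
\]
These kernels are fixed from now on.

Given $\mu,\mu',\beta,\tau_0$, choose $j$ with $\gamma_j\le\mu^2$, and drop the index $j$. Put $\sigma=\beta\tau_0$, and define $\ell>0$ by $\tau_0\sigma\ell^2=\gamma$. In Step 2, the second entry is at least $\mu/(\sqrt\beta\ell)\ge\tau_0$ and the third is infinite. The stepsize is therefore constant. Define
\[
\hat x_n=\zeta^n\mathbf e,\qquad\hat y_n=\sigma\ell a\zeta^n\mathbf e,\qquad\nabla u(\hat z_n)=P\hat x_n+\tau_0\ell\hat y_{n-1}.
\]
The primal proximal step holds by the definition of $\hat z_n$. The dual step holds because
\[
\nabla v(\hat y_n)-\nabla v(\hat y_{n-1})=\sigma\ell aQ(1-\zeta^{-1})\zeta^n\mathbf e=\sigma\ell\hat x_n .
\]
The averaging step $\nabla u(\hat z_{n+1})=(1-b)P\hat x_n+b\nabla u(\hat z_n)$ reduces to
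\[
P(\zeta-1)=-\gamma a(1-b/\zeta),
\]
which is \eqref{char}.

Start the algorithm at $x_0=z_0=\hat z_1$ and $y_0=\hat y_0$. Then $z_1=\hat z_1$, and by induction $x_n=\hat x_n$, $y_n=\hat y_n$ and $w_n=0$ for all $n\ge1$. Thus $\|x_n\|=\varrho^n$ and
\[
\|K\tilde x_N-\tilde w_N\|=\frac\ell N\Bigl|\sum_{n=1}^N\zeta^n\Bigr|\ge\frac{\ell\varrho(\varrho^N-1)}{N|\zeta-1|}.\qedhere
\]
\end{proof}

The problem in Theorem \ref{thm:div} has the unique saddle point $(0,0)$ and satisfies the standing assumptions of \cite{STV}. Since its stepsizes are constant, the example also applies to the fixed-step method: no positive upper bound on $\tau\sigma\|K\|^2$ guarantees convergence. Combining Theorems \ref{thm:conv} and \ref{thm:div} gives the exact range.

\begin{corollary}\label{cor}
Let $\psi>1$ and $\kappa_u,\kappa_v\in[1,\infty)$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For all $\X,\Y$ and all kernels $u\in\cK_{\kappa_u}$, $v\in\cK_{\kappa_v}$, there are $\mu,\mu',\beta,\tau_0>0$ for which Algorithm \ref{alg} converges from every initial point on every problem satisfying Assumption \ref{ass1}.
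\item[\rm(ii)] $\Delta>0$, that is,
\[
\psi<\psi^*:=2+\frac{2+\sqrt{\kappa_u}+\sqrt{\kappa_v}}{\sqrt{\kappa_u\kappa_v}-1},
\]
where $\psi^*=\infty$ if $\kappa_u=\kappa_v=1$.
\end{itemize}
If the kernels in {\rm(i)} are unrestricted, then {\rm(i)} holds if and only if $\psi\le2$.
\end{corollary}

\begin{remark}
For $\kappa_u=\kappa_v=\kappa>1$, the threshold is $\psi^*=2+2/(\sqrt\kappa-1)$. It falls below $1+\sqrt3$ exactly when $\kappa>7+4\sqrt3\approx13.93$. If one kernel is Euclidean and the other belongs to $\cK_\kappa$, then $\psi^*=3+4/(\sqrt\kappa-1)$. Thus, for kernels with Lipschitz gradients, failure at arbitrarily small stepsizes with $\psi<1+\sqrt3$ requires both kernels to be non-Euclidean.
\end{remark}

\section{The Bregman Golden Ratio algorithm for variational inequalities}\label{sec6}

Let $T:\X\to\X$ be monotone and $L$-Lipschitz, let $f$ be proper, convex and lsc, and suppose that $0\in T(x)+\partial f(x)$ has a solution. Given $x_0,z_0\in\X$ and $\tau>0$, the fixed-step Bregman GRAAL of \cite{TU}, with a general parameter $\psi$, is
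\begin{equation}\label{bgraal}
\begin{cases}
\nabla u(z_n)=\dfrac{\psi-1}\psi\nabla u(x_{n-1})+\dfrac1\psi\nabla u(z_{n-1}),\\[1ex]
x_n=\argmin_x\bigl\{f(x)+\ip{T(x_{n-1})}x+D_u(x,z_n)/\tau\bigr\}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:vi}
Let $\psi\ge2$ and $\kappa\in[1,\infty)$.
\begin{itemize}
\item[\rm(i)] If $\psi<2+1/\sqrt\kappa$, $u\in\cK_\kappa$ and
\begin{equation}\label{vistep}
\tau L<\frac{\psi\bigl(1-(\psi-2)\sqrt\kappa\bigr)}{2(\psi-1)^2},
\end{equation}
then the sequence $(x_n)$ in \eqref{bgraal} converges to a solution.
\item[\rm(ii)] If $\psi\ge2+1/\sqrt\kappa$, there are a kernel $u\in\cK_\kappa$ on $\R^4$, a skew-adjoint isometry $T$ and arbitrarily small stepsizes $\tau$ for which \eqref{bgraal}, with $f=0$, diverges exponentially from some initial pair.
\end{itemize}
\end{theorem}
\begin{proof}
Write $k=\sqrt\kappa$.

(i) Translate a solution $\bar x$ to the origin. Replace $T$ by $T(\bar x+\cdot)-T(\bar x)$ and $f$ by $F=f(\bar x+\cdot)-f(\bar x)+\ip{T(\bar x)}{\cdot}\ge0$. Use the notation of Section \ref{sec3} with $e_n=s_n+T(x_{n-1})$. The derivations of \eqref{P} and \eqref{dxi} use only \eqref{rec} and $d_n=-\tau e_n$, so they apply with $c=1$ and $\alpha=1-\theta\ge0$. The subgradient inequality gives
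\[
\ip{e_n}{\xi_n}\le F(x_{n+1})-F(x_n)+\ip{T(x_n)}{x_{n+1}}-\ip{T(x_n)}{x_n}+L\|\xi_{n-1}\|\|\xi_n\| .
\]
Define
\[
V_n=(1+\theta)X_n+\tau\bigl(\theta\ip{e_n}{x_n}-F(x_n)\bigr)+\frac\alpha{2k}\|d_n\|^2+\frac{\tau L}2\|\xi_{n-1}\|^2 .
\]
Combining the last inequality with \eqref{P} and \eqref{dxi}, we find
\[
V_{n+1}+\tau\ip{s_{n+1}}{x_{n+1}}+\tau\ip{T(x_n)}{x_n}+\varepsilon\|\xi_n\|^2\le V_n,
\]
where $\varepsilon=\frac12(1+\theta)\bigl(1-\alpha(1+k)\bigr)-\tau L$. Condition \eqref{vistep} is exactly $\varepsilon>0$. Both inner products on the left are nonnegative.

Monotonicity gives $\ip{T(x_n)}{x_{n+1}}\ge-L\|\xi_n\|\|x_{n+1}\|\ge-\frac L2\|\xi_n\|^2-LX_{n+1}$. Since $\theta\le1$,
\[
V_n\ge V_{n+1}+\tau\ip{s_{n+1}}{x_{n+1}}\ge(1+\theta-\tau L)X_{n+1},\qquad1+\theta-\tau L>0 .
\]
Thus $(V_n)$ converges, $(x_n)$ is bounded, and $\xi_n$, $\ip{s_n}{x_n}$ and $\ip{T(x_n)}{x_n}$ tend to zero. It follows that $d_n\to0$ and $V_n-(1+\theta)X_n\to0$. The cluster point argument of Theorem \ref{thm:conv} finishes the proof.

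(ii) Put $b=1/\psi$ and $\rho=\frac{k-1}{k+1}$. The hypothesis is equivalent to $\theta-\frac12\le\frac\rho2$. Let $T(x)=-ix$ on $\C^2$ and
\[
\Lambda_1(\zeta)=\frac{i(1-b/\zeta)}{\zeta-1}.
\]
By \eqref{lead}, $\arg\Lambda_1(e^{i\omega})<(\theta-\frac12)\omega\le\rho\omega/2$. On the other hand, $\arg\Lambda_1((1+\omega)e^{i\omega})\to\pi/4$ as $\omega\downarrow0$. For each small $\omega$, the intermediate value theorem gives $\zeta=\varrho e^{i\omega}$ with
\[
1<\varrho<1+\omega,\qquad\arg\Lambda_1(\zeta)=\rho\omega/2,\qquad|\Lambda_1(\zeta)|\ge(1-b)/(2\omega).
\]
Make this choice for $\omega_j=2\pi/M_j$, with $(M_j)$ large and increasing. Lemma \ref{lem:star} gives $u\in\cK_\kappa$ such that $\nabla u(\zeta_j^n\mathbf e_j)=P_j\zeta_j^n\mathbf e_j$, where $P_j=ke^{i\rho\omega_j/2}$.

Fix $j$ and take $\tau=k/|\Lambda_1(\zeta_j)|$, which tends to zero as $j\to\infty$. Define $x_n=\zeta_j^n\mathbf e_j$ and $\nabla u(z_n)=P_jx_n-i\tau x_{n-1}$. The second line of \eqref{bgraal} holds by definition. The first line reduces to $P_j=\tau\Lambda_1(\zeta_j)$, which is true. Hence $\|x_n\|=\varrho_j^n$ along an orbit of \eqref{bgraal}.
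\end{proof}

\begin{remark}
For $\kappa=1$, the bound \eqref{vistep} equals $\psi(3-\psi)/(2(\psi-1)^2)$, which is the bound of \cite[Theorem 2.3]{STV2} on $1+\sqrt2<\psi<3$. For $\psi=2$, it equals $1$ for every $\kappa$, in agreement with the Euclidean result of \cite{ABM}.
\end{remark}

\section{Conclusion}

For strongly convex kernels with Lipschitz gradients, the worst-case averaging range of Bregman P-GRPDA is determined by the sign of $\Delta$. For $\psi\le2$, the iterate convergence and the ergodic rate of \cite{STV} hold for all our kernels with unchanged parameters. For each $\psi>2$, both conclusions fail for suitable kernels, whatever the stepsize parameters. The following questions remain open here.
\begin{itemize}
\item \textbf{Largest stepsizes.} The range of $\psi$ is exact, but we do not claim that the bounds on $\mu$ and $\mu'$ in Assumption \ref{ass2} are optimal. In particular, the best dependence of $\mu$ on $\Delta$ as $\Delta\downarrow0$ is not determined.
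\item \textbf{Particular kernels.} The kernels in Theorem \ref{thm:div} are worst cases for their condition numbers, and a given kernel may admit a larger range. Kernels with a restricted domain, such as the entropy, lie outside our assumptions.
\end{itemize}

\end{document}
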